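# Instance-Optimal Error Bounds for the Spectral Stein Gradient Estimator with a Matérn Kernel and a Randomized Cutoff

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spectral Stein Gradient Estimator (SSGE) estimates the score $\nabla\log q$ from $M$ samples. Its known error bounds require the score to lie in the reproducing kernel Hilbert space. For RBF and Matérn kernels, this excludes every positive $C^1$ density on $\mathbb R^d$ with $d\ge2$. We prove a finite-sample bound for every density with finite Fisher information, with no eigengap, tail or density lower bound assumption. For Matérn kernels, if the eigenvalue cutoff is drawn uniformly from $[T,2T]$ with $T\ge1$, the bound has no logarithmic factor and its constant does not depend on the density. When the score is Hölder smooth of known order $s>0$, possibly unbounded, a Matérn kernel of matching order and $T=1$ give risk at most a constant times $\int q\,(1+Mq)^{-2s/(2s+d+2)}$. This is the order of the local minimax risk at every such density and every sample size.

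## 1. Introduction

Learning with an implicit distribution often requires its score $\mathbf g=\nabla\log q$ when only samples are available. Shi, Sun & Zhu (2018) introduced SSGE, which expands each coordinate $g_i$ in $J$ estimated eigenfunctions of a kernel. Their main theorem bounds the squared $L^2(q)$ error by

$$
J^2\Big(O_p\big(\tfrac1M\big)+O_p\big(\tfrac{1}{\mu_J\Delta_J^2M}\big)\Big)+J\,O_p\big(\tfrac1{\mu_J\Delta_J^2M}\big)+\|g_i\|_{\mathcal H}^2\,O(\mu_J). \tag{1}
$$

Here $\mu_J$ is the $J$th eigenvalue, $\Delta_J$ is the smallest of the first $J$ eigengaps, and $\mathcal H$ is the reproducing kernel Hilbert space (RKHS). Zhou, Shi & Zhu (2020) removed the eigengaps and obtained $O_p(M^{-1/2})$ for $g_i\in\mathcal H$, with faster rates under stronger source conditions.

Membership in $\mathcal H$ is a severe condition for a score. With the usual kernels it fails for Gaussians, and in dimension two or more it fails for every positive $C^1$ density (Proposition 1). These bounds therefore cannot confirm the suggestion of Shi et al. that SSGE adapts to the geometry of $q$.

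In this paper we give a bound that needs only $g_i\in L^2(q)$ (Theorem 1). The main difficulty is to reach cutoffs of constant order on the Gram eigenvalues. At that level, gaps in the sample can prevent the empirical covariance operator from controlling the population one. For Matérn kernels we show that, on average over the cutoff, the error cannot concentrate in these gaps.

Constant cutoffs are what make the estimator adaptive. For Hölder scores of known order, SSGE with a fixed Matérn kernel and a cutoff drawn from $[1,2]$ attains the local minimax risk at every density, up to constants (Theorems 2 and 3). Nothing is tuned to the sample size, the tails or the shape of $q$.

## 2. Background

### 2.1. The Estimator

Let $x^1,\dots,x^M$ be i.i.d. from $q$. Let $(\lambda_j,u_j)$ be orthonormal eigenpairs of the Gram matrix $(k(x^m,x^{m'}))_{m,m'}$. SSGE with cutoff $t>0$ is

$$
\hat g_i^{(t)}=\sum_{j:\lambda_j\ge t}\hat\beta_{ij}\hat\psi_j,\qquad
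\hat\psi_j=\frac{\sqrt M}{\lambda_j}\sum_m u_{jm}k(\cdot,x^m),\qquad
\hat\beta_{ij}=-\frac1M\sum_m\partial_i\hat\psi_j(x^m). \tag{2}
$$

This is the estimator of Shi et al. with $J=\#\{j:\lambda_j\ge t\}$. The parametrization by a cutoff follows Zhou et al.

We write $\|\cdot\|_q$ for the norm of $L^2(q)$. The positive eigenvalues of $\phi\mapsto\int k(\cdot,y)\phi(y)q(y)\,dy$ are $\mu_j$, with $L^2(q)$-orthonormal eigenfunctions $\psi_j\in\mathcal H$.

### 2.2. Matérn Kernels

The Matérn kernel of Sobolev order $\tau>d/2+1$ is

$$
k(x,y)\propto\int e^{\mathrm i\omega\cdot(x-y)}(1+|\omega|^2)^{-\tau}d\omega,\qquad k(x,x)=1.
$$

Its RKHS is $H^\tau(\mathbb R^d)$, with $\|\phi\|_{\mathcal H}^2\propto\int|\hat\phi|^2(1+|\omega|^2)^\tau d\omega$. Any other fixed bandwidth reduces to this one by rescaling. Like the RKHS of the RBF kernel, this space is contained in $L^2(\mathbb R^d)$.

**Proposition 1** (proof in Appendix A). *Let $d\ge2$ and $\mathcal H\subset L^2(\mathbb R^d)$. For every positive $C^1$ density on $\mathbb R^d$, some coordinate of the score is not in $\mathcal H$.*

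## 3. Theoretical Results

### 3.1. A Bound for All Densities with Finite Fisher Information

**Assumption 1.** $k$ is a $C^2$ positive definite kernel on $\mathbb R^d$ with $k(x,x)\le1$, and each $\partial_{x_i}\partial_{y_i}k(x,y)|_{y=x}$ is bounded.

**Assumption 2.** $q$ is a weakly differentiable density on $\mathbb R^d$, and $\nabla q=\mathbf g\,q$ with $\mathbf g\in L^2(q)$.

RBF kernels and the Matérn kernels above satisfy Assumption 1. Assumption 2 allows $q$ to vanish and to have arbitrary tails. Put $\sigma_{ij}^2=\mathbb E_q(\partial_i\psi_j+g_i\psi_j)^2$, and for $\rho>0$ define

$$
B_i(\rho)=\min_{f\in\mathcal H}\big\{\|f-g_i\|_q^2+\rho\|f\|_{\mathcal H}^2\big\}+\frac1M\sum_j\frac{\mu_j}{\mu_j+\rho}\,\sigma_{ij}^2. \tag{3}
$$

The first term measures approximation error and the second estimation error.

**Theorem 1** (Error Bound of SSGE, proof in Appendix B). *Let Assumptions 1 and 2 hold, and let $M\ge1$ and $T\ge1$.*

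*(a) For an absolute constant $C$,*

$$
\mathbb E\sup_{1\le t\le2}\|\hat g_i^{(tT)}-g_i\|_q^2\le C\Big(1+\frac{\log M}{T}\Big)^2B_i(T/M).
$$

*(b) If $k$ is the Matérn kernel of order $\tau>d/2+1$, then for a constant depending only on $d$ and $\tau$,*

$$
\int_1^2\mathbb E\|\hat g_i^{(tT)}-g_i\|_q^2\,dt\le C_{d,\tau}\,B_i(T/M).
$$

Part (a) rests on standard operator concentration. Part (b) is the main result.

To compare with (1), note that

$$
\Sigma_i:=\sum_j\mu_j\sigma_{ij}^2=\mathbb E_q\|\partial_{x_i}k(x,\cdot)+g_i(x)k(x,\cdot)\|_{\mathcal H}^2<\infty.
$$

If $g_i\in\mathcal H$, then at the level $\rho=\mu_J$,

$$
B_i(\mu_J)\le\mu_J\|g_i\|_{\mathcal H}^2+\frac{\Sigma_i}{\mu_JM}.
$$

Even this crude estimate removes the factor $J^2/\Delta_J^2$ of (1), and $T=\sqrt M$ gives the rate $M^{-1/2}$ in expectation.

By dominated convergence, the second term of (3) is in fact $o(1/(M\rho))$ as $\rho\to0$. The first term tends to zero whenever $\mathcal H$ is dense in $L^2(q)$. Hence the estimator in (b) is consistent under Assumption 2 alone, for every sequence $1\le T=o(M)$.

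### 3.2. Optimality at Every Density with a Hölder Score

Write $s=r+\gamma$, where $r\ge0$ is an integer and $0<\gamma\le1$. Define

$$
[\mathbf g]_s=\sum_{j=1}^r\|D^j\mathbf g\|_\infty+\sup_{0<|x-y|\le1}\frac{|D^r\mathbf g(x)-D^r\mathbf g(y)|}{|x-y|^\gamma}.
$$

**Assumption 3.** $q$ is a positive density on $\mathbb R^d$ with $\log q\in C^{r+1}$ and $[\mathbf g]_s\le L$.

The score itself may be unbounded, and no moment of $q$ need exist. Gaussian and Student densities satisfy the assumption for every $s$, with suitable $L$. Assumption 3 implies Assumption 2, by Lemma 6. Set

$$
\tau=s+1+\frac d2,\qquad\alpha=\frac s\tau=\frac{2s}{2s+d+2},\qquad\Phi_M(q)=\int\frac{q(x)}{(1+Mq(x))^{\alpha}}\,dx.
$$

**Theorem 2** (Upper Bound, proof in Appendix C). *Let Assumption 3 hold, and let $k$ be the Matérn kernel of order $\tau=s+1+d/2$. For all $M\ge1$ and all $i$,*

$$
\int_1^2\mathbb E\|\hat g_i^{(t)}-g_i\|_q^2\,dt\le C_{d,s,L}\,\Phi_M(q).
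$$

For $0<\varepsilon\le1$, let $\mathcal N_\varepsilon(q)$ be the set of densities $q'$ with $\|\log(q'/q)\|_\infty\le\varepsilon$ and $[\nabla\log(q'/q)]_s\le\varepsilon$.

**Theorem 3** (Lower Bound, proof in Appendix D). *For every $q$ satisfying Assumption 3, all $M\ge1$ and all $i$,*

$$
\inf_{\tilde g}\sup_{q'\in\mathcal N_\varepsilon(q)}\mathbb E_{q'}\|\tilde g-\partial_i\log q'\|_{q'}^2\ge c_{d,s,L,\varepsilon}\,\Phi_M(q),
$$

*where $c_{d,s,L,\varepsilon}>0$. The infimum is over all estimators, including those that know $q$.*

Every $q'\in\mathcal N_\varepsilon(q)$ satisfies Assumption 3 with constant $L+1$, and $\Phi_M(q')\asymp\Phi_M(q)$. Thus one estimator is minimax, up to constants, on all these neighborhoods simultaneously. Three cases illustrate the bound.

- If $\int q^{1-\alpha}<\infty$, then $\Phi_M(q)\sim M^{-\alpha}\int q^{1-\alpha}$ by monotone convergence. This includes all sub-Gaussian densities.
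- If $q\asymp(1+|x|)^{-d-\kappa}$, split the integral at $|x|=M^{1/(d+\kappa)}$. Then $\Phi_M(q)$ has order $M^{-\alpha}$, $M^{-\alpha}\log M$ or $M^{-\kappa/(\kappa+d)}$ when $\kappa$ is respectively above, equal to or below $2sd/(d+2)$.
- For any set $\Omega$, Hölder's inequality gives $\Phi_M(q)\le(\operatorname{vol}(\Omega)/M)^\alpha+q(\Omega^c)$. The bound depends on the volume occupied by the modes, however far apart they are.

**Hyperparameter Selection.** In Theorem 2, the only input is $s$. Randomization can be avoided by averaging (2) over $t\in[1,2]$, which gives the $j$th term the weight $\min\{1,(\lambda_j-1)_+\}$. By Jensen's inequality this estimator obeys the same bound. For a single fixed cutoff in $[1,2]$, Theorem 1(a) and Appendix C give the bound with an extra factor $(1+\log M)^2$.

## 4. Related Work

**Kernel Score Estimators.** The closest works are Shi et al. (2018) and Zhou et al. (2020). We use the latter's identification of SSGE with spectral cutoff regularization. Sriperumbudur et al. (2017) analyze Tikhonov regularization for kernel exponential families. The second term of (3) is an analogue of the effective dimension of Caponnetto & De Vito (2007). Our bound is aimed at scores outside $\mathcal H$. Unlike that of Zhou et al., it does not exploit source conditions stronger than $g_i\in\mathcal H$.

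**Minimax Score Estimation.** Wibisono, Wu & Yang (2024) obtain $M^{-\alpha}$ up to logarithms for sub-Gaussian densities and $s\le1$, using a regularized kernel density estimate. They also prove a lower bound for $s=1$. Bonis, Pham Ngoc & Tran (2026) treat higher smoothness for densities bounded below on the torus. Liu (2026) finds sharp rates for Gaussian mixtures under tail constraints, also by summing over cubes. These are worst-case results for other estimators, whereas Theorem 2 concerns SSGE and depends on the individual density. The change of rate for heavy tails parallels that in density estimation (Goldenshluger & Lepski, 2014).

**Techniques.** Silverman (1984) showed that a Sobolev penalty induces a density-dependent bandwidth; see also Pauwels, Bach & Vert (2018). Our resolvent estimate adapts the method of Combes & Thomas (1973). Averaging over a spectral parameter is likewise familiar from random Schrödinger operators. Contour integrals have been used for smooth spectral filters, for example by Lecué, Li & Shang (2025). Lemma 6 is a weighted form of the known integration-by-parts bound on moments of a Lipschitz score. Theorem 3 uses Assouad's method.

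## 5. Conclusion

We have bounded the error of SSGE for all densities with finite Fisher information. With a Matérn kernel matched to the Hölder order of the score and a randomized cutoff of constant size, SSGE is locally minimax up to constants. We do not address adaptation to unknown $s$, or whether the logarithmic factor can be removed for each fixed cutoff in this setting.

## A. Proof of Proposition 1

Suppose that $\mathbf g\in L^2(\mathbb R^d)$. Let $m(R)$ be the mean of $\log q$ over the sphere of radius $R$. Then $\int_1^\infty m'(R)^2R^{d-1}dR<\infty$. Since $d\ge2$, Cauchy–Schwarz gives $m(R)\ge m(1)-C\sqrt{\log R}$ for $R\ge1$. By Jensen's inequality,

$$
\int q\ge c\int_1^\infty R^{d-1}e^{m(R)}dR=\infty,
$$

a contradiction. □

## B. Proof of Theorem 1

Fix $i$ and write $g=g_i$, $\partial=\partial_i$ and $k_x=k(x,\cdot)$. Unmarked norms and inner products are those of $\mathcal H$. Constants are absolute in statements about general kernels, and depend only on $d,\tau$ in statements about Matérn kernels.

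Put $\rho=T/M$ and $p=q/\rho$, and define

$$
A=\frac1T\sum_mk_{x^m}\otimes k_{x^m},\qquad\bar A=\mathbb EA,\qquad\xi=-\frac1T\sum_m\partial k_{x^m},\qquad\mathcal E(\phi)=\langle(A+1)\phi,\phi\rangle.
$$

Here $\langle\partial k_x,\phi\rangle=\partial\phi(x)$ and $\langle\bar A\phi,\phi\rangle=\int\phi^2p$. The nonzero eigenvalues of $A$ are $\lambda_j/T$, with unit eigenvectors $\sqrt{\lambda_j/M}\,\hat\psi_j$. Hence

$$
\hat g^{(tT)}=F_t(A)\xi,\qquad F_t(u)=u^{-1}\mathbf 1\{u\ge t\}.
$$

Functions in $\mathcal H$ are bounded and $C^1$ with bounded gradient, and $\nabla q\in L^1$. Integration by parts therefore shows that $\zeta_x=\partial k_x+g(x)k_x$ has mean zero under $q$. Let $f$ be the minimizer in (3), and set

$$
v=-\frac1T\sum_m(\bar A+1)^{-1}\zeta_{x^m},\qquad\eta=\bar Av+\frac1T\sum_m(g-f)(x^m)k_{x^m},\qquad e_t=\hat g^{(tT)}-f.
$$

Then $\xi-Af=\eta+v$. Define also

$$
S=\int v^2p+\|v\|^2+\|f\|^2+\frac1T\sum_m(g-f)(x^m)^2,\qquad D=\|(A+1)^{-1/2}(\eta+v)\|^2+\|f\|^2.
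$$

The operator $\bar A$ has unit eigenvectors $\sqrt{\mu_j}\psi_j$ with eigenvalues $\mu_j/\rho$. A function in its null space vanishes $q$-a.e. So does its gradient, since a $C^1$ function has zero gradient almost everywhere on its zero set. Thus $\zeta_x$ is orthogonal to the null space $q$-a.e., and

$$
\mathbb ES=\frac M{T^2}\,\mathbb E_q\langle\zeta_x,(\bar A+1)^{-1}\zeta_x\rangle+\|f\|^2+\int(g-f)^2p=\frac{B_i(\rho)}\rho. \tag{4}
$$

Since $\|\hat g^{(tT)}-g\|_q^2\le2\rho\int e_t^2p+2B_i(\rho)$, it suffices to bound $\int e_t^2p$ in terms of $\mathbb ES$.

**Sobolev facts.** Below, $U$ and $V$ range over the unit cubes of the integer grid. We write $x_U$ for the center of $U$ and $aU$ for its concentric dilation. Let $|\phi|_U$ be the norm in $H^\tau(U)$. Let $(\chi_U)$ be a smooth nonnegative partition of unity by translates, with $\chi_U$ supported in the interior of $3U$. For Matérn kernels we use the following standard facts (Triebel, 1992; Birman & Solomyak, 1967).

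- **(S1)** $\sum_U|\phi|_U^2\lesssim\|\phi\|^2\asymp\sum_U\|\chi_U\phi\|^2$. If each $\phi_U$ is supported in $3U$, then $\|\sum_U\phi_U\|^2\lesssim\sum_U\|\phi_U\|^2$.
- **(S2)** Multiplication by a smooth function is bounded on $\mathcal H$, with norm controlled by its $C^{\lceil\tau\rceil}$ norm. On $H^\tau(U)$, the $C^{\lceil\tau\rceil}(3U)$ norm suffices.
- **(S3)** The unit ball of $H^\tau(U)$ is bounded in the supremum norm. In that norm it has $\epsilon$-nets of log-cardinality at most $C\epsilon^{-d/\tau}$.

The following nonnegative variables measure how far the sample is from controlling the population norm:

$$
Y_*=\sup_{\|\phi\|\le1}\Big\{M\!\int\phi^2q-2\sum_m\phi(x^m)^2\Big\},\qquad
Y_U=\sup_{|\phi|_U\le1}\Big\{M\!\int_U\phi^2q-43\sum_{x^m\in U}\phi(x^m)^2\Big\}.
$$

The variables $Y_U$ are used only for Matérn kernels.

**Lemma 1.** *For every $q$ and all $y>0$, we have $\mathbb P(Y_*>y)\le CMe^{-cy}$ and $\mathbb P(Y_U>y)\le Ce^{-cy}$.*

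*Proof.* For $k(x,x)\le1$ and $0<y\le\|T\bar A\|$, the inequality $T\bar A+y\preceq2(TA+y)$ holds with probability at least $1-CMe^{-cy}$, with absolute constants (Rudi, Canas & Rosasco, 2013, Lemma 3.6). For larger $y$ it always holds. It implies $Y_*\le y$.

For $Y_U$, let $R$ be the supremum bound in (S3), and put $\epsilon_j=R2^{-j}$ for $j\ge1$. For $0\le a\le R$,

$$
\frac{a^2}4\le\sum_j\epsilon_j^2\mathbf 1\{a>\epsilon_j\},\qquad\sum_j\epsilon_j^2\mathbf 1\{a>\epsilon_j/2\}\le\frac{16a^2}3. \tag{5}
$$

Take an $\epsilon_j/4$-net of log-cardinality $H_j\le C2^{jd/\tau}$. To each element $\phi'$ of the net attach the set $\Omega=\{x\in U:|\phi'(x)|>3\epsilon_j/4\}$. For each $\phi$ in the unit ball, one of these sets satisfies, within $U$,

$$
\{|\phi|>\epsilon_j\}\subset\Omega\subset\{|\phi|>\epsilon_j/2\}.
$$

The number $n(\Omega)$ of samples in $\Omega$ satisfies $\mathbb Ee^{-n(\Omega)}\le e^{-Mq(\Omega)/2}$. By Markov's inequality and a union bound, with probability at least $1-e^{-y}$,

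$$
Mq(\Omega)\le2n(\Omega)+2(H_j+j+y)
$$

for all $j$ and all sets at level $j$. On this event, (5) gives

$$
M\int_U\phi^2q\le\frac{128}3\sum_{x^m\in U}\phi(x^m)^2+8\sum_j\epsilon_j^2(H_j+j+y).
$$

The last term is at most $C(1+y)$, because $d/\tau<2$. □

The next lemma separates these variables from the noise using only second moments.

**Lemma 2.** *Let $Y$ be a finite list of the variables $Y_*,Y_U$, and let $G\ge0$ be nondecreasing in each coordinate. Let $R$ be a finite sum of terms of the form $\sum_ma(x^m)$ with $a\ge0$, or $\|\sum_mb(x^m)\|^2$ with $b$ centered, square integrable and valued in a Hilbert space. Then*

$$
\mathbb E[G(Y)R]\le3\,\big(\mathbb E\,G(Y+C)^2\big)^{1/2}\,\mathbb ER,
$$

*where $C$ is added to each coordinate.*

*Proof.* Let $Y^{(m)}$ be defined like $Y$, but with $x^m$ omitted from the sums. It is independent of $x^m$. The unit balls are uniformly bounded, so $Y\le Y^{(m)}\le Y+C$. Therefore

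$$
\mathbb E[G(Y)a(x^m)]\le\mathbb EG(Y+C)\,\mathbb E_qa.
$$

This handles the first type of term and the diagonal part of the second. The off-diagonal part $R'=\sum_{m\ne m'}\langle b(x^m),b(x^{m'})\rangle$ satisfies

$$
\mathbb ER'^2=2M(M-1)\,\mathbb E\langle b(x^1),b(x^2)\rangle^2\le2\big(M\,\mathbb E_q\|b\|^2\big)^2.
$$

Apply Cauchy–Schwarz to $\mathbb E[G(Y)R']$, and use $1+\sqrt2\le3$. □

For $u\ge0$ with $u\ne t$, expansion in a geometric series gives $F_t(u)=\frac1{2\pi}\int_{-\pi}^\pi(u-te^{\mathrm i\theta})^{-1}d\theta$. Complexify $\mathcal H$, with inner product linear in its first argument. For every $t\in[1,2]$ that is not one of the finitely many eigenvalues of $A$,

$$
e_t=\frac1{2\pi}\int_{-\pi}^\pi(A-z)^{-1}(\eta+v+zf)\,d\theta,\qquad z=te^{\mathrm i\theta}. \tag{6}
$$

For $0<\delta\le1$, let $r_{t,\delta}$ be the contribution of $|\theta|<\delta$ to this integral.

**Lemma 3.** *We have $\sup_{t\in[1,2]}\mathcal E(e_t)\le8D$ and $\int_1^2\|r_{t,\delta}\|^2dt\lesssim\delta D$.*

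*Proof.* Write $e_t=F_t(A)(\eta+v)-\mathbf 1\{A<t\}f$. The first claim follows from $(1+u)F_t(u)\le2$ and $(1+u)\mathbf 1\{u<t\}\le3$.

Next, $r_{t,\delta}=a_t(A)(\eta+v)+b_t(A)f$, where

$$
a_t(u)=\frac1{2\pi}\int_{-\delta}^\delta\frac{u-t\cos\theta}{(u-t)^2+2ut(1-\cos\theta)}\,d\theta,\qquad b_t(u)=ua_t(u)-\frac\delta\pi.
$$

For $u\in[1/2,4]$, the integrand is bounded in absolute value by $C+C|u-t|/((u-t)^2+\theta^2)$. For other $u\ge0$, it is bounded by $C/(1+u)$. Hence

$$
(1+u)|a_t(u)|+|b_t(u)|\lesssim\delta+\min\{1,\delta/|u-t|\}.
$$

The square of the right side has integral $O(\delta)$ over $t\in[1,2]$, uniformly in $u$. Integrate this bound against the spectral measures of $A$ for the vectors $(A+1)^{-1/2}(\eta+v)$ and $f$, which do not depend on $t$. □

Now let $k$ be a Matérn kernel. Let $\eta_V\in\mathcal H$ represent the functional

$$
\ell_V(\phi)=\int_Vv\phi\,p+\frac1T\sum_{x^m\in V}(g-f)(x^m)\phi(x^m),
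$$

so that $\eta=\sum_V\eta_V$. Define

$$
S_V=\int_Vv^2p+\|\chi_Vv\|^2+\|\chi_Vf\|^2+\frac1T\sum_{x^m\in V}(g-f)(x^m)^2,\qquad Z_V^2=(1+Y_V)S_V.
$$

By (S1), $\sum_VS_V\asymp S$. Since $v$ is a sum of i.i.d. centered vectors and $f$ is deterministic, both $S$ and $S_V$ have the form required in Lemma 2.

**Lemma 4.** *For all $\phi\in\mathcal H$,*

$$
|\ell_V(\phi)|^2\lesssim Z_V^2\Big(\frac1T\sum_{x^m\in V}|\phi(x^m)|^2+|\phi|_V^2\Big). \tag{7}
$$

*Moreover $\mathbb ED\lesssim\mathbb ES$, and for all $U,V$ and $y>0$,*

$$
\mathbb E\big[\mathbf 1\{Y_U>y\}Z_V^2\big]\lesssim e^{-cy}\,\mathbb ES_V. \tag{8}
$$

*Proof.* Since $T\ge1$, the definition of $Y_V$ gives

$$
\int_V|\phi|^2p\le\frac{43}T\sum_{x^m\in V}|\phi(x^m)|^2+Y_V|\phi|_V^2. \tag{9}
$$

This and Cauchy–Schwarz prove (7). Summing over $V$ and using (S1) gives $|\langle\eta,\phi\rangle|^2\lesssim\mathcal E(\phi)\sum_VZ_V^2$. Hence $D\lesssim\sum_VZ_V^2$.

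Apply Lemma 2 with $G=1+Y_V$, and then with $G=\mathbf 1\{Y_U>y\}(1+Y_V)$. By Lemma 1 and Cauchy–Schwarz, these choices give $\mathbb EZ_V^2\lesssim\mathbb ES_V$ and (8) respectively. □

**Lemma 5** (Locality). *For every $U$, $0<\delta\le1$ and almost every $t\in[1,2]$,*

$$
|e_t-r_{t,\delta}|_U^2\lesssim\delta^{-d-2}\sum_Ve^{-c\delta|x_U-x_V|}Z_V^2.
$$

*Proof.* Fix $z=te^{\mathrm i\theta}$ with $\delta\le|\theta|\le\pi$. Put $w_V=\eta_V+\chi_V(v+zf)$, so that $\sum_Vw_V=\eta+v+zf$ in $\mathcal H$. We claim that

$$
|(A-z)^{-1}w_V|_U\lesssim\delta^{-1}e^{-c\delta|x_U-x_V|}Z_V. \tag{10}
$$

The lemma follows from (6), (10) and Cauchy–Schwarz, since $\sum_Ve^{-c\delta|x_U-x_V|}\lesssim\delta^{-d}$.

Choose a unit vector $n$ with $n\cdot(x_U-x_V)=|x_U-x_V|$, and let $E_\kappa(x)=e^{\mathrm i\kappa\,n\cdot(x-x_V)}$. For real $\kappa$, multiplication by $E_\kappa$ is bounded and invertible on $\mathcal H$. Since $|E_\kappa|=1$, we have $E_\kappa^*AE_\kappa=A$. The operator $P_\kappa=E_\kappa^*E_\kappa$ is the Fourier multiplier with symbol

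$$
\Big(1+\frac{2\kappa\,n\cdot\omega+\kappa^2}{1+|\omega|^2}\Big)^\tau.
$$

Thus $E_\kappa^*(A-z)E_\kappa=A-zP_\kappa$. With $w(\kappa)=E_\kappa^*w_V$, for every $x$ and every real $\kappa$,

$$
\big((A-z)^{-1}w_V\big)(x)=E_\kappa(x)\,\big((A-zP_\kappa)^{-1}w(\kappa)\big)(x). \tag{11}
$$

We continue the right side to complex $\kappa$. The symbol shows that $P_\kappa$ extends holomorphically to $|\kappa|<1/4$, with $\|P_\kappa-1\|\lesssim|\kappa|$. Also $(1+u)/|u-z|\lesssim\delta^{-1}$ for $u\ge0$. A Neumann series therefore shows that, for small $c$, the inverse $(A-zP_\kappa)^{-1}$ is holomorphic on $|\kappa|<2c\delta$, with

$$
\big\|(A+1)^{1/2}(A-zP_\kappa)^{-1}(A+1)^{1/2}\big\|\lesssim\delta^{-1}. \tag{12}
$$

For real $\kappa$ we have $E_\kappa^*=P_\kappa E_{-\kappa}$, so

$$
\langle w(\kappa),\phi\rangle=\ell_V(E_{-\kappa}\bar\phi)+\big\langle P_\kappa\big(E_{-\kappa}\chi_V(v+zf)\big),\phi\big\rangle.
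$$

This formula involves $E_{-\kappa}$ only on $3V$, where its derivatives are bounded uniformly for complex $|\kappa|<1/4$. It therefore extends $w(\kappa)$ holomorphically. By (7) and (S2),

$$
\|(A+1)^{-1/2}w(\kappa)\|\lesssim Z_V. \tag{13}
$$

By the identity theorem, (11) holds at $\kappa=\mathrm ic\delta$. For this $\kappa$, multiplication by $E_\kappa$ on $H^\tau(U)$ has norm at most $Ce^{-c\delta|x_U-x_V|}$. Together with (12) and (13), this proves (10). □

*Proof of Theorem 1.* (a) The definition of $Y_*$ gives $\int\phi^2p\le(2+Y_*/T)\,\mathcal E(\phi)$. By Cauchy–Schwarz,

$$
|\langle\eta+v,\phi\rangle|^2\le S\Big(\int\phi^2p+\mathcal E(\phi)\Big),
$$

so $D\lesssim(1+Y_*/T)S$. Lemma 3 now gives $\sup_t\int e_t^2p\lesssim(1+Y_*/T)^2S$. By Lemmas 1 and 2, the expectation of this is at most $C(1+T^{-1}\log M)^2\,\mathbb ES$. Conclude by (4).

(b) Summing (9) over the cubes gives

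$$
\int e_t^2p\le43\,\mathcal E(e_t)+\sum_UY_U|e_t|_U^2.
$$

Use $Y_U\le1+\sum_{l\ge0}2^l\mathbf 1\{Y_U>2^l\}$. In the $l$th term, split $e_t$ into $r_{t,\delta_l}$ and $e_t-r_{t,\delta_l}$, with $\delta_l=4^{-l}$. By (S1) and Lemmas 3 and 5,

$$
\int_1^2\!\!\int e_t^2p\,dt\lesssim D+\sum_{l\ge0}2^l\Big(\delta_lD+\delta_l^{-d-2}\sum_{U,V}e^{-c\delta_l|x_U-x_V|}\mathbf 1\{Y_U>2^l\}Z_V^2\Big).
$$

Take expectations, apply Lemma 4, and sum first over $U$ and then over $V$. The result is at most

$$
C\,\mathbb ES\,\Big(1+\sum_{l\ge0}\big(2^{-l}+2^l4^{(2d+2)l}e^{-c2^l}\big)\Big)\lesssim\mathbb ES.
$$

Conclude again by (4). □

## C. Proof of Theorem 2

Now $T=1$ and $p=Mq$, and constants depend on $d,s,L$. Define

$$
\Psi=M\Phi_M(q),\qquad N_U=\int_Up,\qquad h_U=(1+N_U)^{-1/(2\tau)},
$$

$$
\Psi_U=N_Uh_U^{2s}=\frac{N_U}{(1+N_U)^\alpha},\qquad\Gamma_U=\exp\Big(1+\sup_{5U}|\mathbf g|\Big).
$$

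On $5U$, the ratio $p/N_U$ lies between $\Gamma_U^{-C}$ and $\Gamma_U^C$. Assumption 3 bounds the oscillation of $\mathbf g$ on $5U$. Hence $\Gamma_U\lesssim e^{|\mathbf g(x)|}$ for $x\in U$, and adjacent cubes have comparable $\Gamma$. The next lemma shows that powers of $\Gamma_U$ cost only a constant on average.

**Lemma 6.** *For $a>0$ and $\beta\in\{0,\alpha\}$, the weight $W=p(1+p)^{-\beta}$ satisfies $\int e^{a|\mathbf g|}W\le C_a\int W$. Consequently $\mathbf g\in L^2(q)$, and*

$$
\Psi\le\sum_U\Psi_U\le\sum_U\Gamma_U^a\Psi_U\le C_a\Psi. \tag{14}
$$

*Proof.* Let $G(x)=\int_0^{p(x)}(1+u)^{-\beta}du$. Then $0\le G\le W/(1-\beta)$ and $\nabla G=W\mathbf g$.

Let $\mathbf b$ be a mollification of $\mathbf g$ at unit scale, so that $|\mathbf b-\mathbf g|+|D\mathbf b|\le C$. For $K>0$, put

$$
b=\sqrt{1+|\mathbf b|^2},\qquad R_K=e^{a\min\{b,K\}},\qquad\mathbf X=R_K\,\mathbf b/b.
$$

The field $\mathbf X$ is bounded and Lipschitz. It satisfies $\mathbf X\cdot\mathbf g\ge(b-C)R_K$ and $|\operatorname{div}\mathbf X|\le C_aR_K$.

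Integrate $\mathbf X\cdot\nabla G$ by parts against smooth cutoffs that increase to one and whose gradients tend uniformly to zero. Since $G$ is integrable and $\mathbf X$ is bounded, the cutoff term vanishes in the limit. We obtain

$$
\int bR_KW\le C_a'\int R_KW.
$$

Splitting at $b=2C_a'$ then gives

$$
\int R_KW\le e^{2aC_a'}\int W+\frac12\int R_KW.
$$

Rearrange and let $K\to\infty$ to prove the first claim. The case $\beta=0$ gives $\mathbf g\in L^2(q)$.

The first inequality in (14) is Jensen's inequality for the concave function $u(1+u)^{-\alpha}$. For the last, use $\Gamma_U^a\Psi_U\le C_ae^{C_a|\mathbf g(x)|}W(x)$ for $x\in U$, with $\beta=\alpha$, and integrate. □

**Lemma 7** (Estimation Error). *We have $\int\langle\zeta_x,(\bar A+1)^{-1}\zeta_x\rangle\,p(x)\,dx\lesssim\Psi$.*

*Proof.* For $0<h\le1$, rescaling gives

$$
\int\frac{1+|\omega|^2}{h^{-2\tau}+|\omega|^{2\tau}}\,d\omega\lesssim h^{2\tau-d-2}=h^{2s}.
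$$

Multiply $\phi\in\mathcal H$ by a smooth cutoff that equals one near $U$ and is supported in $3U$. Fourier inversion, Cauchy–Schwarz and (S2) yield

$$
\sup_U\big(\phi^2+|\nabla\phi|^2\big)\lesssim h_U^{2s}\Big((1+N_U)\int_{3U}\phi^2+\|\phi\|^2\Big)\lesssim\Gamma_U^Ch_U^{2s}\Big(\int\phi^2p+\|\phi\|^2\Big).
$$

Hence, for $x\in U$,

$$
\langle\zeta_x,(\bar A+1)^{-1}\zeta_x\rangle=\sup_{\phi\ne0}\frac{(\partial\phi+g\phi)(x)^2}{\int\phi^2p+\|\phi\|^2}\lesssim\Gamma_U^Ch_U^{2s}.
$$

Integrate against $p$ and apply (14). □

**Lemma 8** (Approximation Error). *There is $f_0\in\mathcal H$ with $\int(f_0-g)^2p+\|f_0\|^2\lesssim\Psi$.*

*Proof.* Take a smooth function $K$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,r$. Put $K_h=h^{-d}K(\cdot/h)$. For $h\le1$, Taylor's theorem gives

$$
|g*K_h-g|\lesssim h^s,\qquad|D^j(g*K_h)|\lesssim h^{s-j}\quad(j\ge r+1).
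$$

Define the finite sum

$$
f_0=\sum_{U:N_U\ge1}f_U,\qquad f_U=\chi_U\,(g*K_{h_U}).
$$

Leibniz's rule gives $\|f_U\|_{H^j}\lesssim\Gamma_Uh_U^{s-j}$ for integers $j\ge r+1$. Interpolate between $\lfloor\tau\rfloor$ and $\lceil\tau\rceil$, both of which are at least $r+1$. For $N_U\ge1$ this gives

$$
\|f_U\|^2\lesssim\Gamma_U^2h_U^{2s-2\tau}=\Gamma_U^2(1+N_U)^{1-\alpha}\le2\Gamma_U^2\Psi_U.
$$

By (S1) and (14), $\|f_0\|^2\lesssim\Psi$.

On a cube $V$, only $V$ and its adjacent cubes $U$ contribute to $f_0-g$. If $N_U\ge1$, the contribution is $O(h_U^s)$. If $N_U<1$, it is at most $|g|\lesssim\Gamma_Uh_U^s$, because $h_U$ is then bounded below. Since $h_U\le\Gamma_V^Ch_V$, we get $\int_V(f_0-g)^2p\lesssim\Gamma_V^C\Psi_V$. Sum over $V$ using (14). □

*Proof of Theorem 2.* By (4), Lemmas 7 and 8, and the minimality of $f$, we have $MB_i(1/M)\lesssim\Psi$. Apply Theorem 1(b) with $T=1$. □

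## D. Proof of Theorem 3

By (14), $\sum_{\Gamma_U>\Gamma}\Psi_U\le C\Psi/\Gamma$. So there are a constant $\Gamma$ and a finite family $\mathcal U$ of cubes with $\Gamma_U\le\Gamma$ and $\sum_{U\in\mathcal U}\Psi_U\ge\Psi/4$. On each of these cubes, $q$ varies by at most a constant factor.

Divide each $U\in\mathcal U$ into cubes $Q$ of side $h_Q=1/\lceil1/h_U\rceil\in[h_U/2,h_U]$. Fix two nonzero, nonnegative smooth functions with disjoint supports inside the open unit cube. Let $\varphi_{1,Q}$ and $\varphi_{2,Q}$ be their copies translated and dilated to $Q$. Put $\varphi_Q=\varphi_{1,Q}-c_Q\varphi_{2,Q}$, where $c_Q\asymp1$ is chosen so that $\int\varphi_Qq=0$. For a binary vector $\omega=(\omega_Q)$ and small $a>0$, define the density

$$
q_\omega=q\Big(1+a\sum_Q\omega_Qh_Q^{s+1}\varphi_Q\Big).
$$

On $Q$ we have $|D^j\log(q_\omega/q)|\lesssim ah_Q^{s+1-j}$ for $0\le j\le r+2$. Hence the derivative of order $r+1$ of the contribution of $Q$ to $\log(q_\omega/q)$ has increments at most

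$$
Ca\min\{h_Q^\gamma,\;h_Q^{\gamma-1}|x-y|\}\le Ca|x-y|^\gamma.
$$

The supports are disjoint, so any increment involves at most two cubes. Taking $a$ to be a small multiple of $\varepsilon$ ensures that $q_\omega\in\mathcal N_\varepsilon(q)$ and $q/2\le q_\omega\le2q$.

Let $\omega$ and $\omega'$ differ only at $Q\subset U$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$
\mathrm{KL}\big(q_\omega^{\otimes M}\,\|\,q_{\omega'}^{\otimes M}\big)\lesssim a^2h_Q^{2s+2}Mq(Q)\lesssim a^2N_Uh_U^{2\tau}\le a^2.
$$

For small $a$, Pinsker's inequality bounds the total variation distance by $1/2$.

On $Q$, the function $g_\omega=\partial_i\log q_\omega$ depends only on $\omega_Q$. Since $\partial_i\varphi_{1,Q}$ is not identically zero, scaling gives

$$
\Delta_Q:=\int_Q(g_\omega-g_{\omega'})^2q\gtrsim a^2h_Q^{2s}q(Q).
$$

Every estimator $\tilde g$ satisfies $\int_Q(\tilde g-g_\omega)^2q+\int_Q(\tilde g-g_{\omega'})^2q\ge\Delta_Q/2$. Integrate this against the minimum of the two sampling laws, which has mass at least $1/2$. Then average over $\omega$, sum over $Q$, and use $q_\omega\ge q/2$. This gives

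$$
\max_\omega\mathbb E_{q_\omega}\|\tilde g-g_\omega\|_{q_\omega}^2\ge\frac1{16}\sum_Q\Delta_Q\gtrsim\frac{a^2}M\sum_{U\in\mathcal U}\Psi_U\gtrsim a^2\,\Phi_M(q).\qquad\square
$$
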